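# A Converse Convergence Theorem for the Difference-of-Convex Algorithm with Subanalytic Data

Claude

*Autonomous unpublished manuscript*

**Abstract** When its two components are strongly convex and globally subanalytic, bounded sequences of the Difference-of-Convex algorithm converge. We determine exactly which sequences arise in this setting, up to a coordinate projection. A sequence is such a projection if and only if its squared step lengths are summable with a weight $k^\gamma$, for some $\gamma>1$. It arises without any choice of subgradient if and only if it is also produced by iterating a continuous globally subanalytic map. Given a weakly convex objective of the same class, the runs of any such iteration whose steps and subgradients satisfy this summability condition are projected runs of the algorithm on an exact reformulation with additional variables. The same statements hold for semialgebraic data. We also embed arbitrary bounded semialgebraic Lipschitz dynamics, after rescaling, in programs with one component strongly convex and the other Lipschitz smooth. Finally, for minimizing a minimum of quadratics over a product of discs, we show that the limiting direction may fail to exist, and that both linear convergence and global optimality of the limit are undecidable.

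**Keywords** Difference-of-Convex algorithm · Subanalyticity · Łojasiewicz inequality · Convergence rate · Convex interpolation · Undecidability

**Mathematics Subject Classification** 90C26 · 90C30 · 32B20 · 03D35

## 1 Introduction

The Difference-of-Convex algorithm (DCA) minimizes a difference $g-h$ of convex functions by repeatedly linearizing $h$ [1,2]. Many other methods are instances of it, including proximal point, gradient projection and expectation-maximization schemes [2,3]. The introduction of [4] suggests that suitable decompositions recover all existing algorithms of convex programming and most algorithms of nonconvex programming. To our knowledge, this principle has been supported only by examples.

The convergence theory of DCA rests on the Łojasiewicz inequality. Le Thi, Huynh and Pham Dinh [4] proved that bounded DCA sequences converge, with polynomial or linear rate bounds. They assumed that the objective is subanalytic and continuous on its closed domain, that one component is strongly convex, and that one has a locally Lipschitz gradient. Potentials involving conjugate functions later allowed the smoothness assumption to be dropped in related schemes [5,6]; see also [7] for the general framework and [8] for a recent account.

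Much more is known about analytic gradient flows. Their secants have a limit [9], and the recent preprints [10,11] establish that their trajectories do not oscillate. For algorithms, the corresponding questions concern limiting directions, exact rates and the identification of active pieces [12]. It is thus natural to ask which further properties DCA sequences with subanalytic data must have.

We answer this question for strongly convex, globally subanalytic components, up to a coordinate projection. The only restriction on a bounded DCA sequence is

$$\sum_{k\ge0}(k+1)^\gamma\|x^{k+1}-x^k\|^2<\infty\quad\text{for some }\gamma>1. \tag{1}$$

If no subgradient is ever chosen, the only additional restriction is that the sequence comes from a continuous globally subanalytic recursion (Theorem 3.1). The construction also preserves a given weakly convex objective of this class, provided its subgradients along the run obey the same bound (Theorem 3.2). This gives a precise form to the principle suggested in [4]. Within this class, it covers all bounded runs satisfying the descent conditions of [7].

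Two complements show that irregular behavior is not confined to this general construction. It occurs under the exact hypotheses of [4, Theorem 3.4] (Theorem 3.3). It also occurs in quadratic programs with trust-region constraints and a nonsmooth concave part, where the rate of DCA is undecidable (Theorem 4.1).

Several ideas come from earlier work. The necessity of (1) follows the arguments of [4–6]. We use convex interpolation, as in [13,14], which has been applied to finitely many DCA iterations in [15]. Bolte and Pauwels [16] obtained irregular trajectories for convex algorithms, using functions that are not subanalytic. Embedding arbitrary dynamics or computations in a restricted class of systems has precedents in [17,18]. The new points here are the mechanism that realizes a prescribed step and the energy accounting that reaches the exact condition (1).

Section 2 collects the tools. Section 3 proves the characterization and its complements. Section 4 treats the quadratic programs.

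## 2 Preliminaries

We fix one of two classes, the semialgebraic or the globally subanalytic sets and functions, and call its members *tame*. Both classes are stable under composition, suprema over tame families, conjugation and subdifferentiation [19].

The set of proper, lower semicontinuous, convex functions on $\mathbb R^d$ is denoted by $\Gamma_0(\mathbb R^d)$. A function $\varphi$ is *$\rho$-convex* if $\varphi-\frac\rho2\|\cdot\|^2$ is convex. It is *strongly convex* if this holds for some $\rho>0$, and *weakly convex* if it holds for some real $\rho$. We write $\partial$ for the Fréchet subdifferential.

For $g,h\in\Gamma_0(\mathbb R^d)$, a *DCA sequence* is a sequence $\{X^k\}$ together with vectors

$$Y^k\in\partial h(X^k)\cap\partial g(X^{k+1}). \tag{2}$$

It is *bounded* if both $\{X^k\}$ and $\{Y^k\}$ are bounded. It is *determined* if $h$ is differentiable at every $X^k$. When $g$ is strongly convex, a determined sequence is the only DCA sequence starting from $X^0$. A *projection* of $\{X^k\}$ is obtained by keeping its first $n$ coordinates.

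**Definition 2.1** A *tame algorithm* is a continuous tame map $\mathcal A:U\to\mathbb R^p$ on a tame set $U\subset\mathbb R^p$. A *run* is a sequence $\sigma^k\in U$ with $\sigma^{k+1}=\mathcal A(\sigma^k)$. Its *output* consists of a fixed set of first coordinates of $\sigma^k$.

The set $U$ need not be closed or bounded. The state may therefore contain a counter, earlier iterates or a Hessian approximation. Branching is allowed, provided that ties are excluded from $U$.

We use the following form of the Łojasiewicz inequality.

**Theorem 2.1** ([20]) *Let $\varphi$ be tame, proper and lower semicontinuous, let $K$ be bounded, and let $c\in\mathbb R$. There are $\theta\in\,]1/2,1[$ and $C,\eta>0$ such that*

$$(\varphi(y)-c)^\theta\le C\|v\|$$

*whenever $y\in K$, $c<\varphi(y)<c+\eta$ and $v\in\partial\varphi(y)$.*

**Lemma 2.1** *Let $\varphi$ be as above, let $\{y^k\}$ be bounded, and let $v^k\in\partial\varphi(y^k)$. Suppose that, for some $a,b>0$ and $d_k\ge0$,*

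$$\varphi(y^k)-\varphi(y^{k+1})\ge a\,d_k^2,\qquad \min\{\|v^k\|,\|v^{k+1}\|\}\le b\,d_k .$$

*Then $\sum_k(k+1)^\gamma d_k^2<\infty$ for some $\gamma>1$.*

*Proof* The values $\varphi(y^k)$ decrease to a finite limit. Let $r_k$ be their excess over this limit. If some $r_k$ vanishes, then $d_j=0$ for $j\ge k$.

Otherwise, Theorem 2.1 gives $r_k-r_{k+1}\ge c\,r_{k+1}^{1+p}$ for large $k$, where $c>0$ and $p=2\theta-1\in\,]0,1[$. If $r_k\le2r_{k+1}$, then $r_{k+1}^{-p}-r_k^{-p}\ge pc\,2^{-1-p}$. If $r_k>2r_{k+1}$, this difference is at least $(2^p-1)r_0^{-p}$. Hence

$$\sum_{j\ge k}d_j^2\le r_k/a=O(k^{-1/p}).$$

Summing over dyadic blocks proves the claim for $1<\gamma<1/p$. □

The next lemma is a tame version of standard interpolation results [13,14]. A convex function $h$ *interpolates* data $(X_t,Y_t,c_t)$ if $h(X_t)=c_t$ and $Y_t\in\partial h(X_t)$ for all $t$.

**Lemma 2.2** *Let $t\mapsto(X_t,Y_t,c_t)$ be a bounded tame map on a nonempty tame set. Put $\Gamma(s,t)=c_s-c_t-\langle Y_t,X_s-X_t\rangle$.*

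(i) *If $\Gamma(s,t)\ge\rho\|X_s-X_t\|^2$ for all $s,t$, with $\rho>0$, then*

$$h(X)=\sup_t\Big\{c_t+\langle Y_t,X-X_t\rangle+\frac\rho2\|X-X_t\|^2\Big\} \tag{3}$$

*is finite, tame and $\rho$-convex, and it interpolates the data. It is differentiable at $X_t$ if $Y_s\to Y_t$ whenever $X_s\to X_t$.*

(ii) *Suppose that $\Gamma(s,t)\ge\rho\|X_s-X_t\|^2+\kappa\|Y_s-Y_t\|^r$ for all $s,t$, with $\rho\ge0$, $\kappa>0$ and $r\ge2$ rational. Then the data are interpolated by $\frac\rho2\|\cdot\|^2+h_0$, where $h_0$ is finite, tame and convex, and $\nabla h_0$ is Hölder with exponent $1/(r-1)$.*

*Proof* (i) At $X_t$, the function with index $s$ in (3) is at most $c_t-\frac\rho2\|X_s-X_t\|^2$. This gives interpolation. It also shows that, for every $\eta>0$, only indices with $\|X_s-X_t\|\le\eta$ matter near $X_t$. Under the continuity assumption, $h-\langle Y_t,\cdot\rangle$ therefore has an arbitrarily small Lipschitz constant near $X_t$.

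(ii) Replace $Y_t$ by $Y_t-\rho X_t$ and $c_t$ by $c_t-\frac\rho2\|X_t\|^2$. Since the data are bounded, this reduces the problem to $\rho=0$, with a smaller $\kappa$. Put $c_t^*=\langle X_t,Y_t\rangle-c_t$, so that

$$\Gamma(s,t)=c_t^*-c_s^*-\langle X_s,Y_t-Y_s\rangle .$$

The function

$$\psi(Y)=\sup_s\{c_s^*+\langle X_s,Y-Y_s\rangle+\kappa\|Y-Y_s\|^r\}$$

then interpolates $(Y_t,X_t,c_t^*)$. Uniform convexity of power $r$ passes from $\|\cdot\|^r$ to this supremum. Hence $\langle X-X',Y-Y'\rangle\ge c\|Y-Y'\|^r$ on the graph of $\partial\psi$, for some $c>0$. The conjugate $h_0=\psi^*$ has the required properties. □

## 3 Characterization of DCA Sequences

**The Main Results**

**Theorem 3.1** *Let $\{x^k\}$ be a sequence in $\mathbb R^n$.*

(i) *It is the projection of a bounded DCA sequence, for some tame strongly convex components, if and only if it satisfies* (1).

(ii) *It is the projection of a bounded determined DCA sequence, for some such components, if and only if it satisfies* (1) *and is the output of a tame algorithm.*

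Sufficiency follows from a stronger statement, in which the objective is prescribed and one DC program serves a whole family of sequences.

**Theorem 3.2** *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be tame, proper, lower semicontinuous and weakly convex. For $\gamma>1$ and $R>0$, let $\mathcal S$ be the set of sequences $\{(x^k,v^k)\}$ such that $v^k\in\partial f(x^k)$ and*

$$\|x^0\|+\sum_{k\ge0}(k+1)^\gamma\big(\|x^{k+1}-x^k\|^2+\|v^k\|^2\big)\le R. \tag{4}$$

(i) *There are tame strongly convex functions $g,h\in\Gamma_0(\mathbb R^n\times\mathbb R^d)$, with $h$ finite, and constants $\kappa>0$, $J\ge2$, such that*

$$g(x,z)-h(x,z)\ge f(x)+\kappa\|z\|^J,\quad\text{with equality when }z=0. \tag{5}$$

*Moreover, every member of $\mathcal S$ lifts to a bounded DCA sequence $(x^k,z^k)$ with $z^k\to0$.*

(ii) *Given a tame algorithm with output $(x^k,v^k)$, one can choose $g,h$ satisfying* (5) *so that all its outputs in $\mathcal S$ lift to bounded determined DCA sequences with $z^k\to0$.*

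By (5), the DC program is an exact reformulation of the minimization of $f$. The optimal values agree, and its global minimizers are the pairs $(x,0)$ with $x$ a global minimizer of $f$.

*Proof of Theorem 3.1* Let $g,h$ be tame and $\rho$-convex, with $\rho>0$, and let a bounded sequence satisfy (2). The dual objective $\varphi=h^*-g^*$ is tame and continuously differentiable, and

$$\nabla\varphi(Y^k)=X^k-X^{k+1},\qquad \varphi(Y^k)=g(X^{k+1})-h(X^k)-\langle Y^k,X^{k+1}-X^k\rangle .$$

Consequently,

$$\varphi(Y^k)-\frac\rho2\|X^{k+1}-X^k\|^2\ \ge\ g(X^{k+1})-h(X^{k+1})\ \ge\ \varphi(Y^{k+1}).$$

Lemma 2.1 gives (1). A determined sequence is a run of $\nabla g^*\circ\nabla h$, which is tame and continuous on the set where $h$ is differentiable [21, Theorem 25.5]. This proves necessity. For sufficiency, apply Theorem 3.2 with $f=0$ and $v^k=0$. □

**Construction of the DC Program**

We place the states of the algorithm on two sheets and let DCA alternate between them. The convex subproblem can be designed almost independently on each sheet, which allows us to prescribe its solution.

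Every step must lower the objective by an amount comparable to its squared length. Some coordinates must therefore store the energy for all later steps. Condition (4) permits isolated long steps, so we use several such coordinates, each acting on a different time scale.

*Proof of Theorem 3.2*

**Step 1: Normalization.** Choose an integer $J\ge10$ with $1+5/J\le\gamma$. Put $\varepsilon=1/J$ and replace $\gamma$ by $1+5\varepsilon$, which only enlarges $\mathcal S$. Fix an integer $N\ge10J(2J+3)$. Put $m=0$ in case (i). In case (ii), put $m=p+2$, where $p$ is the dimension of the state of the algorithm.

Positive constants $c,C$ depend only on $n,m,J,N$. We take $k_0$ large in terms of these integers and put $\tau_k=k+k_0$. The symbol $o(1)$ denotes a quantity that tends to zero uniformly as $k_0\to\infty$. Step 4 will give a constant $\rho\in\,]0,1/2]$ depending only on $n,m,J,N,k_0$.

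By Cauchy–Schwarz, the sequences $\{x^k\}$ in $\mathcal S$ are uniformly bounded. Rescale $x$, and then multiply $f$ by a small positive constant. We may thus assume that

$$\|x^k\|\le1,\qquad \sum_k\tau_k^\gamma\big(\|x^{k+1}-x^k\|^2+\|v^k\|^2\big)\le1,$$

and that $f+\frac\rho4\|\cdot\|^2$ is convex. These changes can be undone in $g,h$, since they preserve (2). Steps 2–4 use only the following consequence of weak convexity:

$$f(x)\ge f(\bar x)+\langle\bar v,x-\bar x\rangle-\tfrac18\|x-\bar x\|^2\qquad(\bar v\in\partial f(\bar x)). \tag{6}$$

**Step 2: The energy.** Fix a member of $\mathcal S$. Put $\vartheta=1-N^{-4}$ and

$$e_k=400\big(\|x^{k+1}-x^k\|^2+\|v^k\|^2\big)+\tau_k^{-\gamma-1},\qquad p_0(k)=\sum_{l\ge0}\vartheta^{|k-l|}e_l .$$

Since $\sum_{l\ge k}e_l\le402\,\tau_k^{-\gamma}$, we have

$$\sum_{l\ge k}p_0(l)\le C_0\tau_k^{-\gamma},\qquad C_0:=402\sum_{r\in\mathbb Z}\vartheta^{|r|}(1+|r|)^\gamma .$$

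For $j=1,\dots,J$, define successively

$$E_j(k)=\sum_{l\ge k}p_{j-1}(l)\prod_{i=k}^l\big(1+\tau_i^{-j\varepsilon}\big)^{-1},\qquad p_j(k)=\tau_k^{-j\varepsilon}E_j(k).$$

Then

$$E_j(k)-E_j(k+1)=p_{j-1}(k)-p_j(k). \tag{7}$$

Summing (7) shows that the tails of $p_j$ do not exceed those of $p_{j-1}$. Therefore

$$E_j(k)\le C_0\tau_k^{-\gamma}\quad(1\le j\le J),\qquad p_j(k)\le C_0\tau_k^{-\gamma-j\varepsilon}\quad(0\le j\le J). \tag{8}$$

Also, $E_j\ge p_{j-1}/2$ and $p_j\ge E_j/\tau_k$. It follows that $E_j(k)\ge\tau_k^{-2J-3}$.

Consecutive values of $p_0$ differ by a factor of at most $\vartheta^{-1}$. Suppose that $p_{j-1}(k)\le\lambda\,p_{j-1}(k+1)$ for all $k$. Termwise comparison gives $E_j(k)\le\lambda E_j(k+1)$, and hence $p_j(k)\le\lambda(1+1/k_0)p_j(k+1)$. For large $k_0$, induction yields

$$E_j(k)\le(1+N^{-3})E_j(k+1),\qquad p_j(k)\le(1+N^{-3})p_j(k+1). \tag{9}$$

In the other direction, (7) gives $p_j(k+1)\le2p_j(k)$ for $j\ge1$. This also holds for $j=0$.

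Now set

$$a_0=\tau^{-3\varepsilon},\qquad a_j=\tau^{(j+1)\varepsilon}E_j\quad(1\le j\le J),\qquad \delta^2=\sum_{j=0}^Jp_j,$$

$$V=\sum_{j=1}^JjE_j+2(J+1)C_0\,\tau^{-\gamma}. \tag{10}$$

By (7) and (8), and since $J\varepsilon=1$,

$$V(k)-V(k+1)\ge\sum_{j<J}p_j(k)-Jp_J(k)+(J+1)C_0\tau_k^{-\gamma-1}\ge\delta_k^2 .$$

For $j\ge1$, the same relations give

$$|a_j(k+1)-a_j(k)|\le C\tau_k^{(j+1)\varepsilon}\big(p_{j-1}(k)+p_j(k)\big)\le C\tau_k^{((j+3)\varepsilon-\gamma)/2}\delta_k\le C\tau_k^{-\varepsilon}\delta_k .$$

Finally, $|a_0(k+1)-a_0(k)|\le\tau_k^{-1-3\varepsilon}\le\tau_k^{-\varepsilon/2}\delta_k$.

**Step 3: States and their lifts.** Consider tuples

$$\xi=(i,x,v,u,a_0,\dots,a_J,\delta),\qquad i\in\{0,1\},\quad u\in\mathbb R^m,\quad a_j>0,\quad\delta>0 .$$

We regard $\tau$, $E_j$ and $V$ as functions of $a_0,\dots,a_J$, through the formulas above. Call $\xi$ a *state* if

$$\|x\|\le1,\quad \|u\|\le1,\quad v\in\partial f(x),\quad \|v\|\le\delta/20,\quad \tau\ge k_0,\quad \tau^{-\gamma-1}\le\delta^2\le\tau^{-1},$$

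$$a_j\ge\tau^{-2J-3},\qquad E_j\le C_0\tau^{-\gamma},\qquad \tau^{-j\varepsilon}E_j\le\delta^2\qquad(1\le j\le J).$$

We call $i$ its *sheet*. A pair of states $(\xi',\xi^+)$ is a *transition* if

$$i^+\ne i',\qquad \tau^+=\tau'+1,\qquad \tfrac12\le(\delta^+/\delta')^2\le2,$$

$$\|x^+-x'\|\le\delta'/20,\qquad V(\xi')-V(\xi^+)\ge\delta'^2,$$

$$|a_j^+-a_j'|\le\tau'^{-\varepsilon/3}\delta',\qquad a_j'\le(1+N^{-3})a_j^+\qquad(0\le j\le J).$$

These conditions are tame. By Step 2, each member of $\mathcal S$ gives a sequence of transitions, with $i=k\bmod2$ and any choice of $u$ in the unit ball.

Put $\omega_j=a_j^{1/N}$ and $w=(x,v,u,\omega_0,\dots,\omega_J)$. For large $k_0$, every state satisfies

$$a_j\le a_0\le1,\qquad \delta\le a_0,\qquad \omega_j\ge\tau^{-\varepsilon/10},\qquad \delta^{1/N}\ge\tau^{-\varepsilon/10}. \tag{12}$$

Its lift is

$$X(\xi)=(x,z),\qquad z=(a_0,\dots,a_J,Z_0,Z_1),$$

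$$Z_i=\delta\,\big(1,\delta^{1/N},w,\|w\|^2\big),\qquad Z_{1-i}=0 .$$

In particular, $\|z\|\le Ca_0$. Define

$$H(\xi)=\|x\|^2+N\sum_{j=0}^Ja_j^{1+1/N},\qquad F(\xi)=f(x)+V(\xi),\qquad G=H+F .$$

These functions are bounded on the set of states, by (6) and lower semicontinuity.

For $a=\omega^N$ and $\bar a=\bar\omega^N$ in $[0,1]$, let

$$b(a,\bar a)=N\omega^{N+1}-(N+1)\bar\omega\,\omega^N+\bar\omega^{N+1}=(\omega-\bar\omega)^2\sum_{l=1}^Nl\,\omega^{l-1}\bar\omega^{N-l}.$$

With $M=\max\{\omega,\bar\omega\}>0$, this gives

$$\frac{(a-\bar a)^2}{N^2M^{N-1}}\le M^{N-1}(\omega-\bar\omega)^2\le b(a,\bar a)\le N^2|a-\bar a| . \tag{13}$$

For two states, put

$$B(\xi,\bar\xi)=\|x-\bar x\|^2+\sum_{j=0}^Jb(a_j,\bar a_j),\qquad P(\xi,\bar\xi)=b(\delta,\bar\delta)+\delta\|w-\bar w\|^2 .$$

For states on a common sheet, and for transitions, respectively, we have

$$\|X(\xi)-X(\bar\xi)\|^2\le C(B+P)(\xi,\bar\xi),\qquad \|X(\xi^+)-X(\xi')\|\le C\delta' . \tag{14}$$

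We need estimates for $V$ as a function of $\omega=(\omega_0,\dots,\omega_J)$. If $\tau/\bar\tau\in[1/4,4]$, we claim that

$$|V(\xi)-V(\bar\xi)-\langle\nabla V(\bar\xi),\omega-\bar\omega\rangle|\le o(1)B(\xi,\bar\xi), \tag{15}$$

$$|\langle\nabla V(\bar\xi),\omega-\bar\omega\rangle|\le o(1)\big(B(\xi,\bar\xi)+\bar\delta^2\big),\qquad \|\nabla V(\bar\xi)\|\le\bar\tau^{-\varepsilon/3}\bar\delta . \tag{16}$$

Indeed, $V$ is a positive combination of the monomials $E_j=a_ja_0^{(j+1)/3}$ and $\tau^{-\gamma}=a_0^{\gamma/(3\varepsilon)}$. On the segment $[\bar\omega,\omega]$, each differentiation multiplies a monomial by at most $C\bar\tau^{\varepsilon/10}$, by (12). Each monomial is at most $C\bar\tau^{-2\varepsilon}M_j^N$ for every variable $\omega_j$ that it contains, where $M_j=\max\{\omega_j,\bar\omega_j\}$. Hence

$$|\partial_j\partial_lV|\le C\bar\tau^{-\varepsilon}(M_jM_l)^{(N-1)/2}$$

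on this segment, and (13) gives (15). At any state,

$$\frac{(\partial_jV)^2}{a_j}\le C\tau^{\varepsilon/5}\tau^{-(j+1)\varepsilon}E_j\le C\tau^{-4\varepsilon/5}\delta^2\qquad(j\ge1),$$

$$\frac{(\partial_0V)^2}{a_0}\le C\tau^{\varepsilon/5+3\varepsilon-2\gamma}\le C\tau^{-\varepsilon}\delta^2 .$$

Cauchy–Schwarz and (13) now give (16).

**Step 4: The subgradient attached to a transition.** Fix a transition $(\xi',\xi^+)$. Let $\ell^F$ be the vector in the space of $w$ whose $x$-component is $v^+$, whose $\omega$-component is $\nabla V(\xi^+)$, and whose other components vanish. Put

$$\ell=\ell^F+\nabla_wB(\cdot,\xi')(\xi^+).$$

Only its $x$- and $\omega$-components can be nonzero. The transition conditions and (16) give

$$\|\ell_x\|\le\delta^+,\qquad \|\ell_\omega\|\le C\tau'^{-\varepsilon/3}\delta^+ . \tag{17}$$

On the sheet of $\xi'$, define

$$D(\xi)=B(\xi,\xi')+P(\xi,\xi').$$

On the sheet of $\xi^+$, define

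$$D(\xi)=B(\xi,\xi')-B(\xi^+,\xi')+\frac{\delta'^2}2-\frac{\delta}{\delta^+}\langle\ell,w-w^+\rangle+\lambda\,b(\delta,\delta^+)+\delta\|w-w^+\|^2 .$$

We choose $\lambda$ so that these expressions agree when $\delta=0$:

$$\lambda(\delta^+)^{1+1/N}=\delta'^{1+1/N}+B(\xi^+,\xi')-\delta'^2/2 .$$

By (12) and (13),

$$B(\xi^+,\xi')\le\delta'^2+C\tau'^{-\varepsilon/3}\delta'=o(1)\,\delta'^{1+1/N}.$$

Thus $\lambda\in[1/2,2]$ for large $k_0$.

On each sheet, $D-B(\cdot,\xi')$ is the same constant $\delta'^{1+1/N}$ plus a linear form in the corresponding block $Z_i$. Moreover, $B(\cdot,\xi')-H$ is affine in $(x,a_0,\dots,a_J)$. Since $D(\xi')=0$, we obtain

$$D(\xi)=H(\xi)-H(\xi')-\langle Y,X(\xi)-X(\xi')\rangle . \tag{18}$$

The vector $Y=Y(\xi',\xi^+)$ is a continuous tame function of the transition, and it is bounded by (17). As $D(\xi^+)=\delta'^2/2$, we also have

$$\begin{aligned}\Delta(\xi)&:=D(\xi)+F(\xi)-F(\xi^+)-\delta'^2/2\\&\phantom{:}=G(\xi)-G(\xi^+)-\langle Y,X(\xi)-X(\xi^+)\rangle .\end{aligned} \tag{19}$$

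We extend (18) and (19) to the *boundary points* $X=(x,0)$, $x\in\mathbb R^n$. There we set $a_j=\delta=V=0$ and $\tau=\infty$.

We claim that, for all states and boundary points,

$$D(\xi)\ge\rho\|X(\xi)-X(\xi')\|^2,\qquad \Delta(\xi)\ge\rho\|X(\xi)-X(\xi^+)\|^2 . \tag{20}$$

*Case 1: $\tau/\tau'\in[1/2,2]$, and $\xi$ lies on the sheet of $\xi'$.* Evaluate $B,P$ at $(\xi,\xi')$, so that $D=B+P$. By (6) and the transition conditions,

$$F(\xi')-F(\xi^+)\ge0.99\,\delta'^2 .$$

By (6), (15) and (16),

$$F(\xi)-F(\xi')\ge-\tfrac12B-0.01\,\delta'^2 .$$

Hence $\Delta\ge\frac12(B+P)+0.4\,\delta'^2$, and (14) gives (20).

*Case 2: $\tau/\tau'\in[1/2,2]$, and $\xi$ lies on the sheet of $\xi^+$.* Now evaluate $B,P$ at $(\xi,\xi^+)$. For each coordinate $a=\omega^N$, the first-order Taylor remainder of $\omega\mapsto b(a,a')$ at $\omega^+$ is

$$b(a,a^+)+(N+1)(\omega^+-\omega')\big[\omega^N-(\omega^+)^N-N(\omega^+)^{N-1}(\omega-\omega^+)\big].$$

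The bracket lies between $0$ and $\binom N2\max\{\omega,\omega^+\}^{N-2}(\omega-\omega^+)^2$. Also, $\omega'-\omega^+\le N^{-4}\omega^+$. By (13), the remainder is at least $(1-\frac1{2N})b(a,a^+)$. Therefore

$$\begin{aligned}T&:=D(\xi)-\frac{\delta'^2}2+\langle\ell^F,w-w^+\rangle\\&\phantom{:}\ge\frac78B+\frac12P+\Big(1-\frac\delta{\delta^+}\Big)\langle\ell,w-w^+\rangle .\end{aligned} \tag{21}$$

By (17), the absolute value of the last term is at most

$$|\delta-\delta^+|\,\|x-x^+\|+C\tau'^{-\varepsilon/3}|\delta-\delta^+|\,\|\omega-\omega^+\| . \tag{22}$$

Put $\mu=\max\{\delta,\delta^+\}$, so that $\mu=o(1)$. By (12) and (13),

$$(\delta-\delta^+)^2\le o(1)P,\qquad (\delta-\delta^+)^2/\mu\le C\tau'^{\varepsilon/10}P .$$

The first term of (22) is thus at most $\frac14B+o(1)P$.

If $\delta\ge\delta^+/2$, then

$$|\delta-\delta^+|\,\|\omega-\omega^+\|\le2(\delta-\delta^+)^2/\mu+\delta\|w-w^+\|^2 .$$

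If $\delta<\delta^+/2$, the same product is at most $C(\delta-\delta^+)^2/\mu$. In both situations, the second term of (22) is $o(1)P$. We conclude that $T\ge\frac58B+\frac14P$.

Using (6) and (15) for $\Delta$, and (16) with $\|v^+\|\le\delta^+/20$ for $D$, we get

$$\Delta\ge T-\big(\tfrac18+o(1)\big)B\ge\tfrac14(B+P),$$

$$D\ge T+\tfrac12\delta'^2-\tfrac18B-\tfrac1{200}(\delta^+)^2-o(1)\big(B+\delta'^2\big)\ge\tfrac14(B+P)+0.4\,\delta'^2 .$$

Again, (14) gives (20).

*Case 3: $\tau/\tau'\notin[1/2,2]$, including boundary points.* Put $t=\min\{\tau,\tau'\}\ge k_0$. Then $b(a_0,a_0')\ge ct^{-4\varepsilon}$. The formulas for $D$, with $\delta,\delta'\le t^{-1/2}$ and (17), give

$$D\ge\|x-x'\|^2+ct^{-4\varepsilon}-Ct^{-1/2}.$$

By (6),

$$\Delta\ge D-\tfrac12\|x-x'\|^2-Ct^{-1}.$$

Since $4\varepsilon<1/2$, both $D$ and $\Delta$ are at least $\frac12\|x-x'\|^2+\frac c2t^{-4\varepsilon}$ for large $k_0$. Both squared distances in (20) are at most $2\|x-x'\|^2+Ct^{-6\varepsilon}$. This completes the proof of (20).

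**Step 5: The components.** In case (i), let $\mathcal T$ be the set of all transitions.

In case (ii), write $p_0=\pi_1+\pi_2$, where $\pi_1(k)$ collects the terms with $l<k$ and $\pi_2(k)$ those with $l\ge k$. Then

$$\pi_1(k+1)=\vartheta\big(\pi_1(k)+e_k\big),\qquad \pi_2(k+1)=\big(\pi_2(k)-e_k\big)/\vartheta .$$

Let $u^k=y/(1+\|y\|)$, where $y=(\sigma^k,\pi_1(k),\pi_2(k))$ and $\sigma^k$ is the state of the algorithm. The map $\mathcal A$, these recursions and (7) express the next state as a continuous tame function of the current one. Let $\mathcal T$ be the set of transitions given by this function.

If $\mathcal T$ is empty, put $h_1=g_1=-\infty$. Otherwise, by (18)–(20), Lemma 2.2(i) applies to both families

$$\big(X(\xi'),Y,H(\xi')\big),\qquad \big(X(\xi^+),Y,G(\xi^+)\big),\qquad (\xi',\xi^+)\in\mathcal T .$$

Denote the resulting functions (3) by $h_1$ and $g_1$. By (20), $h_1\le H$ and $g_1\le G$ at all lifted states and boundary points.

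Decrease $\rho$ if necessary, so that $\frac\rho2\|z\|^2<Na_0^{1+1/N}$ at all states. Choose $\kappa>0$ with $\kappa\|z\|^J\le V$ at all states. This is possible because $\|z\|^J\le C\tau^{-3}$ and $V\ge\tau^{-\gamma}$. Define

$$h=\max\Big\{h_1,\ \|x\|^2+\frac\rho2\|z\|^2\Big\},\qquad g=\max\big\{g_1,\ h+f(x)+\kappa\|z\|^J\big\}.$$

Then $h$ is finite and $\rho$-convex, $g$ is $\rho/2$-convex, and both are tame. At boundary points, $h=\|x\|^2$ and $g=\|x\|^2+f(x)$. This proves (5).

For a transition in $\mathcal T$, we have $h=h_1$ near $X(\xi')$ and $g=g_1$ at $X(\xi^+)$. Since $g\ge g_1$ everywhere,

$$Y(\xi',\xi^+)\in\partial h(X(\xi'))\cap\partial g(X(\xi^+)).$$

The lifted states of Step 2 thus form a bounded DCA sequence, and $\|z^k\|\le C\tau_k^{-3\varepsilon}\to0$.

Finally, if $X(\xi_l)\to X(\xi)$ for a state $\xi$, then $\xi_l\to\xi$, because $\delta>0$. In case (ii), $Y$ is a continuous function of $\xi'$ alone. Lemma 2.2(i) shows that $h$ is differentiable at every iterate. □

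**Corollary 3.1** *Let $f$ be as in Theorem 3.2. Suppose that a tame algorithm outputs $(x^k,v^k)$, with $\{x^k\}$ bounded and $v^k\in\partial f(x^k)$. Suppose also that, for some $a,b>0$,*

$$f(x^k)-f(x^{k+1})\ge a\|x^{k+1}-x^k\|^2,\qquad \|v^{k+1}\|\le b\|x^{k+1}-x^k\| .$$

*Then $\{x^k\}$ is the projection of a determined DCA sequence for a reformulation* (5) *with tame strongly convex components.*

*Proof* Lemma 2.1 gives (4), for suitable $\gamma$ and $R$. □

**Remark 3.1** Theorem 3.2 does not require descent. For a tame $f$ with Lipschitz gradient, it covers every run of a tame algorithm that converges Root-linearly to a stationary point. Newton, quasi-Newton and momentum iterations are included whenever they converge in this way.

**Remark 3.2** The reformulation depends on the algorithm and is not claimed to be efficient. Its auxiliary variables converge sublinearly. In general, $z^0$ depends on the whole run, through the series in Step 2.

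This last dependence disappears for runs with $\|x^0\|\le R$ and

$$\|x^{k+1}-x^k\|^2+\|v^k\|^2\le R(k+1)^{-\gamma-1}.$$

After rescaling, one may then take $e_k=2\tau_k^{-\gamma-1}$ in Step 2. The initial point becomes a tame function of the initial state of the algorithm.

**Components with Lipschitz or Hölder Gradients**

A simpler construction with two sheets shows that arbitrary dynamics can persist when a component is smooth.

**Theorem 3.3** *Let $K\subset\mathbb R^m$ be bounded and tame, and let $\Phi:K\to K$ be tame and Lipschitz. There are finite tame convex functions $g,h$, with $g-h$ coercive, a linear map $\pi$ and a linear form $L$ with the following property. For every $u\in K$, some determined DCA sequence converges to $0$ and satisfies*

$$L(X^k)>0,\qquad \pi(X^k)=L(X^k)\,\Phi^k(u)\quad\text{for all }k .$$

*One may impose either of the following conditions.*

(a) *The function $g$ is strongly convex and $\nabla h$ is Lipschitz.*

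(b) *Provided that $\Phi$ is bi-Lipschitz onto its image, both components are strongly convex with locally $\alpha$-Hölder gradients, for any prescribed $\alpha\in\,]0,1[$.*

*Proof* In case (a), put

$$s^+=s^2,\quad h_0(s)=\tfrac23s^3,\quad g_0(s)=s^2,\quad p=4,\quad q=8,\quad r=2 .$$

In case (b), increase $\alpha$ to a rational number below $1$ and put $r=1+1/\alpha$. Set

$$s^+=s/2,\qquad h_0(s)=s^2,\qquad g_0(s)=2s^2,$$

and take integers $p=q\ge4$ with $r(p-2)\ge2p$. In both cases, $h_0'(s)=g_0'(s^+)$ and $r(q-2)\ge p+q$.

A state is now $\xi=(i,s,u)$, with $i\in\{0,1\}$, $u\in K$ and $0<s\le s_0$, where $s_0\le1/2$ is small. Its successor is $\xi^+=(1-i,s^+,\Phi(u))$. Put

$$X(\xi)=(s,Z_0,Z_1),\qquad Z_i=s^p(1,s,u,\|u\|^2),\qquad Z_{1-i}=0 .$$

For $\bar\xi=(\bar i,\bar s,\bar u)$, write $t=\bar s^+$ and define

$$\Pi(\xi)=\begin{cases}\bar s^{\,q}s^p\|u-\bar u\|^2,& i=\bar i,\\[2pt] \bar s^{\,q}s^p\big(\|u-\Phi(\bar u)\|^2+ps/t-p-1\big),& i\ne\bar i.\end{cases}$$

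Expanding these expressions defines a bounded tame vector $Y(\bar\xi)$ with

$$\langle Y(\bar\xi),X(\xi)\rangle=h_0'(\bar s)s-\Pi(\xi).$$

Assign to $X(\xi)$ the values $h_0(s)$ and $g_0(s)$. The two interpolation gaps are

$$D(\xi,\bar\xi)=D_0+\Pi(\xi),\qquad D_0=h_0(s)-h_0(\bar s)-h_0'(\bar s)(s-\bar s),$$

$$\Delta(\xi,\bar\xi)=g_0(s)-g_0(t)-g_0'(t)(s-t)+\Pi(\xi)+\bar s^{\,q}t^p .$$

Let $\chi(\xi,\bar\xi)$ equal $\|u-\bar u\|$ on a common sheet and $1$ otherwise. Put $\mu=\min\{s,\bar s\}$. Directly from the definitions,

$$\|X(\xi)-X(\bar\xi)\|\le C\big(|s-\bar s|+\mu^p\chi\big),$$

$$\|Y(\xi)-Y(\bar\xi)\|\le C\big(|h_0'(s)-h_0'(\bar s)|+\mu^{q-2}\chi\big).$$

We claim that

$$D\ge c\big(D_0+\mu^{p+q}\chi(\xi,\bar\xi)^2\big),$$

$$\Delta\ge c\big((s-t)^2+\bar s^{\,q}\min\{s,t\}^p\chi(\xi,\bar\xi^+)^2\big).$$

The first inequality is immediate on a common sheet. On different sheets, if $s\ge3\bar s/4$, then $ps/t-p-1\ge1$. Otherwise, $D_0\ge c\bar s^3$ dominates the negative part of $\Pi$ when $s_0$ is small. The second inequality follows from $py^{p+1}-(p+1)y^p+1\ge0$, with $y=s/t$.

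In both cases, $\bar s^{\,q}\ge t^p$ and $D_0\ge c|h_0'(s)-h_0'(\bar s)|^2$. Hence

$$D\ge c\|Y(\xi)-Y(\bar\xi)\|^r,\qquad \Delta\ge c\|X(\xi)-X(\bar\xi^+)\|^2 .$$

In case (b), we also have $D\ge c\|X(\xi)-X(\bar\xi)\|^2$. The lower Lipschitz bound on $\Phi$ then gives

$$\Delta(\xi^+,\bar\xi)\ge c\|Y(\xi)-Y(\bar\xi)\|^r .$$

Lemma 2.2 now provides $g,h$ with the required regularity and with

$$Y(\xi)=\nabla h(X(\xi))\in\partial g(X(\xi^+)).$$

The function $h$ grows at most quadratically. Adding to $g$ a large multiple of the squared distance to a ball containing the data makes $g-h$ coercive. Finally, let $L$ and $\pi$ read off $s^p$ and $s^pu$ from $Z_0+Z_1$. □

Case (a) satisfies the hypotheses of [4, Theorem 3.4(i)]. Taking for $\Phi$ an irrational rotation of the circle gives a convergent DCA sequence that crosses a hyperplane infinitely often.

## 4 Applications to Quadratic Programs with Trust-Region Constraints

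Let $C$ be a product of closed unit discs, with coordinates $X_b=(u_b,v_b)$. Consider the components

$$g=\tfrac12\|\cdot\|^2+\chi_C,\qquad h=\max_ih_i, \tag{23}$$

where $\chi_C$ is the indicator function of $C$ and the $h_i$ are finitely many strongly convex quadratics. The objective is a minimum of quadratics over $C$. When a single index $i$ is active, DCA reads

$$X^{k+1}=\operatorname{Proj}_C\big(\nabla h_i(X^k)\big).$$

This has the form of the projection scheme used for the trust-region subproblem in [22].

Let $\mathbb T$ be the product of the boundary circles. In our examples, every $h_i-\frac12\|\cdot\|^2$ is convex, so the objective attains its minimum on $\mathbb T$. The maximizers of $h$ on $\mathbb T$ are therefore global minimizers. For points with positive coordinates, we call $t_b=v_b/u_b$ the *slope* of disc $b$.

### 4.1 Failure of Identification and of the Limiting Direction

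**Proposition 4.1** *In* (23), *take two discs and*

$$h_1=4u_1^2+v_1^2+12u_2^2+6v_2^2-16,\qquad h_2=24u_1^2+18v_1^2+4u_2^2+v_2^2-28 .$$

*For almost every starting point of $\mathbb T$ with positive coordinates, DCA is determined and converges Root-linearly to the global minimizer $\bar X=(1,0,1,0)$. The active index is not eventually periodic, and $(X^k-\bar X)/\|X^k-\bar X\|$ has no limit.*

*Proof* On $\mathbb T$, we have $h_1=-3v_1^2-6v_2^2$ and $h_2=-6v_1^2-3v_2^2$. Thus $\bar X$ is a global minimizer. With $r=t_1/t_2$, index $1$ is active when $r>1$ and index $2$ when $r<1$.

Each block of each gradient has norm at least $2$ on $\mathbb T$, so the iterates stay on $\mathbb T$. Index $1$ multiplies the slopes by $(1/4,1/2)$, and index $2$ multiplies them by $(3/4,1/4)$. This proves Root-linear convergence.

The ratio becomes $r/2$ if $r>1$, and $3r$ if $r<1$. Outside a countable set of initial ratios, it never equals $1$. It eventually enters $[1/2,3[$, where $\log r$ follows the rotation by $\log3$ modulo $\log6$. This rotation is irrational. Index $1$ therefore has an irrational frequency. The normalized errors accumulate at every vector $(0,r,0,1)/\sqrt{1+r^2}$ with $r\in[1/2,3]$. □

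Thus, the analogue of Thom's gradient conjecture fails for DCA with strongly convex semialgebraic components, already in dimension four.

### 4.2 Undecidability of the Limit and of the Rate

**Theorem 4.1** *There are two fixed programs of the form* (23), *with rational coefficients, and a computable list of rational starting points in $C$ from which DCA is determined, with the following properties.*

(i) *For the first program, DCA converges Root-linearly from each listed point. It is undecidable whether its limit is a global minimizer.*

(ii) *For the second, DCA converges from each listed point to the same global minimizer $\bar X$. Either the convergence is Root-linear, or $\|X^k-\bar X\|\sim\sqrt{2/k}$. It is undecidable which alternative holds.*

*In both programs, the outcome is constant on a neighborhood in $C$ of each listed point.*

*Proof* There is a two-counter machine whose halting problem, with the initial counters as input, is undecidable [23]. Its instruction depends on its state $q$ and on $e=(e_1,e_2)$, where $e_j=1$ if counter $j$ is zero and $e_j=-1$ otherwise. Each instruction changes each counter by at most one. We let the halting state leave the configuration unchanged, and assume that it is not the initial state.

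Use one disc for each machine state, discs $1,2$ for the counters, and two further discs $0,*$. Associate exponents $\nu_b$ with a configuration as follows:

- $\nu_0=0$ and $\nu_*=3$;
- $\nu_1,\nu_2$ are the counter values;
- $\nu_q=0$ for the current state, and $\nu_q=1$ for the other states.

A point of $\mathbb T$ with positive coordinates *encodes* this configuration if, for some $r\in\,]0,1/100]$,

$$0.99<\frac{t_b}{r\,10^{-\nu_b}}<1.01\quad\text{for all }b . \tag{24}$$

Then $v_b^2$ lies between $0.97$ and $1.03$ times $r^2100^{-\nu_b}$.

For $i=(q,e)$, put

$$S_i=v_q^2+\sum_{j=1}^2e_j\big(v_j^2-\tfrac12v_0^2\big).$$

At an encoding point, the correct instruction maximizes $S_i$, with a margin of at least $0.9r^2$.

Let $\beta_{ib}$ be $1001$ minus the coefficient of $v_b^2$ in $S_i$. Let $d_{ib}\in\{-1,0,1\}$ be the change in $\nu_b$ prescribed by instruction $i$, and put $a_{ib}=10^{-2-d_{ib}}$. Define

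$$h_i=\sum_b\frac{\beta_{ib}}{1-a_{ib}}\big(u_b^2+a_{ib}v_b^2-1\big).$$

On $\mathbb T$, this equals $S_i-1001\sum_bv_b^2$. Since $\beta_{ib}a_{ib}\ge1$, each gradient block has norm at least $2$ there. A step with index $i$ therefore stays on $\mathbb T$ and multiplies $t_b$ by $a_{ib}$. It produces an encoding of the next configuration, with $r$ replaced by $r/100$.

For the four halting indices, replace the summand of disc $*$ by

$$\psi_1=u_*^2+2v_*^2-1\quad\text{or}\quad\psi_2=u_*^2+2v_*^2+2u_*-3,$$

in the first and second program, respectively. On the circle, $\psi_1=v_*^2$ and $\psi_2=-(1-u_*)^2$.

For positive coordinates on $\mathbb T$, this adds to all four halting functions the same amount, between $0$ and $1002v_*^2$. Under (24), that amount is below $0.01r^2$. The simulation is therefore unchanged until the machine halts. Afterwards, the same halting index remains uniquely active, and all slopes other than $t_*$ are divided by $100$ at each step.

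If the machine never halts, both sequences converge Root-linearly to $\bar X=(1,0,\dots,1,0)$, where $h=0$.

Suppose that it halts. In the first program, $t_*$ doubles at each subsequent step. Disc $*$ then converges Root-linearly to $(0,1)$, and $h$ converges to $1=\max_{\mathbb T}h$. The limit is thus a global minimizer exactly when the machine halts.

In the second program, $\max_{\mathbb T}h=0$, so $\bar X$ is a global minimizer. After halting, the angle $\theta\in\,]0,\pi/2[$ of disc $*$ satisfies

$$\theta^+=\arctan\big(2\tan(\theta/2)\big)<\theta,\qquad \theta^+=\theta-\tfrac14\theta^3+O(\theta^5).$$

Hence $\theta_k\to0$ and $\theta_{k+1}^{-2}-\theta_k^{-2}\to1/2$. This gives the stated asymptotic rate.

Rational points satisfying (24) can be computed, because rational points are dense on the circle. From every sufficiently close point of $C$, the first step uses the same index, lands on $\mathbb T$, and encodes the next configuration. The outcome is therefore unchanged. □

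## 5 Conclusions

We have characterized the projections of bounded DCA sequences with tame strongly convex components. Condition (1) is necessary and sufficient. For determined sequences, one must add only that the sequence is generated by a tame algorithm. For tame weakly convex objectives, runs satisfying (4) are realized on an exact reformulation of the original problem.

Any further property valid for all these DCA sequences, and preserved by projection, must therefore already follow from those conditions. Identification and the existence of a limiting direction fail in a four-dimensional quadratic example. Within the same family of programs, linear convergence and global optimality of the limit are undecidable.

Our constructions do not provide a component that is both strongly convex and Lipschitz smooth, and we make no claim about that case. The smallest number of additional variables needed for a given algorithm remains to be determined.
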